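\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}
\title{Multiscale scattered data approximation without linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the multiscale residual correction scheme for Mat\'ern kernels in
the limiting case where every level consists of one data site. The block
triangular multiscale system then becomes an explicit recursion: the $n$-th
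coefficient is the current residual at the $n$-th site, and the $n$-th kernel
has a lengthscale of about $\eta n^{-1/k}$, where $k$ is the dimension of the
underlying Lipschitz domain or closed submanifold. For independent random sites
and every sufficiently large fixed $\eta$, we prove that one pass through $N$
data attains the optimal root mean square error $\Ocal(N^{-s/k})$ for every
Sobolev smoothness $s>0$ up to and including that of the native space. No
hierarchy of point sets, no separation of the sites and no linear solver is
needed. Conversely, the coefficients characterize Sobolev norms in the way
wavelet coefficients do. The expected cost is $\Ocal(N\log N)$ for tapered and
$\Ocal(N\log^{k+1}N)$ for untapered Mat\'ern kernels. We also treat arbitrary
given point clouds and greedily selected sites. On the torus, we determine the
exact order of convergence for every $\eta$.
\end{abstract}

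\maketitle

\section{Introduction}
Radial basis functions (RBFs) approximate scattered data with high order in any
dimension, see \cite{Wen05}, but their interpolation matrices become
ill-conditioned as the sites get dense. Shrinking the kernel in proportion to
the fill-distance repairs the conditioning and destroys the convergence. The
multiscale method of Floater and Iske \cite{FI96} escapes this trade-off by
interpolating residuals on a hierarchy of point sets with ever narrower kernels.
Its convergence was proved in \cite{LSW10,Wen10}. Suppose that the native space
is $H^\theta$, that the fill-distances decrease by a factor $\mu$, and that the
lengthscales are $\eta$ times the fill-distances. Then each level multiplies the
error bound by $C(\mu^\theta+\eta^{-\theta})$. Because of the constant $C$, this
is useful only if consecutive levels are far apart, and it yields the order
$\theta-\varepsilon$ in place of $\theta$, see \cite[Theorem 4.7]{AIMW26}.
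Parallel, nodal, adaptive and greedy versions of the method have recently been
analyzed in \cite{LR25,GKW26,Kem26,AIMW26}. All of them rest on an interpolation
problem on each level.

Our starting point is the work of Avesani, Kempf, Multerer and Wendland
\cite{AKMW24}. They write the method for Mat\'ern kernels as a block lower
triangular system and bound the condition numbers of its diagonal blocks for
quasi-uniform sites. Samplet compression then gives the cost $\Ocal(N\log^2N)$
at a fixed compression accuracy. In their last experiment, the levels are merely
random subsamples of a surface, and the method still performs well. This raises
the question of how much of the multiscale structure is really needed.

We show that both the hierarchy and the linear systems can be dropped. If every
level consists of a single site $x_n$ and $\Phi(0)=1$, the method reads
\[
f_n=f_{n-1}+c_n\,\Phi\Big(\frac{\cdot-x_n}{\delta_n}\Big),\qquad
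c_n=f(x_n)-f_{n-1}(x_n).
\]
For independent random sites on a $k$-dimensional domain or manifold and
$\delta_n\approx\eta n^{-1/k}$ with a large fixed $\eta$, we prove
\[
\big(\E\|f-f_N\|_{L^2}^2\big)^{1/2}\le CN^{-s/k}\|f\|_{H^s}
\qquad\text{and}\qquad
\|f\|_{H^s}^2\sim\sum_{n=1}^\infty n^{2s/k-1}\,\E c_n^2
\]
for all $s>0$ up to, and slightly beyond, the smoothness of the native space.
The rate is optimal, with no loss in the exponent and no logarithmic factor.

The classical analysis cannot reach this regime. It loses a constant factor at
each change of scale, whereas here the scale changes at every site and
$\delta_n/\delta_{n-1}\to1$. Our main tool is a change of scale inequality for
native space norms with leading constant exactly one. It follows from a
regularity property of norm-minimal extensions, which we obtain by a
perturbation argument in the spirit of Shneiberg \cite{Shn74}.

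One-point corrections have a long history. For a fixed kernel, the recursion is
the randomized Kaczmarz method \cite{SV09}, whose energy identity we use, or
equivalently a kernel stochastic gradient descent. Berthier, Bach and Gaillard
\cite{BBG20} determined its rate for noiseless data and Sobolev kernels on the
torus. Their exponent for the root mean square error stays below $1$, however
smooth $f$ and the kernel are, and they point out the gap to the minimax rate.
Our result shows that shrinking the kernel closes this gap. Greedy one-point
corrections for RBFs are due to Schaback and Wendland \cite{SW00}. Recursive
estimators with shrinking bandwidths or growing bases are known in regression
\cite{Rev77,ZS22}, where the steps are damped and the noise limits the rate.
Optimal rates from exact random samples have been obtained by moving least
squares \cite{KS24}, which solves local systems, and by multilevel Monte Carlo
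\cite{Kri19}, which uses the singular functions of the Sobolev embedding and
sampling densities adapted to them. The recursion above uses neither the
geometry of the domain nor the sampling density.

The article proceeds as follows. Section~\ref{sec:method} introduces the method
and states the main theorem. Section~\ref{sec:scale} proves the change of scale
inequality, and Section~\ref{sec:step} combines it with the effect of a single
correction. The main theorem is proved in Section~\ref{sec:error}.
Section~\ref{sec:algorithm} deals with given point clouds, greedy selection and
the cost. In Section~\ref{sec:eta}, we study how the order depends on $\eta$.
Section~\ref{sec:conclusion} concludes.

We write $A\sim B$ if $A/B$ is bounded above and below by positive constants.
These constants, like the generic constant $C$, never depend on the functions
involved, the lengthscale or the number of sites. The Euclidean norm is
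$|\cdot|$, and we set $\br{\xi}=(1+|\xi|^2)^{1/2}$ and
$\widehat u(\omega)=\int u(x)\exp(-i\omega\cdot x)\,dx$.

\section{Multiscale method with one site per level}\label{sec:method}
Let $\Gamma\subset\R^d$ be either the closure of a bounded Lipschitz domain, in
which case $k=d$, or a compact $C^\infty$ submanifold without boundary of
dimension $1\le k<d$. We normalize its volume measure $\nu$ by $\nu(\Gamma)=1$
and write $\|\cdot\|$ for the norm of $L^2(\Gamma)$. Balls of radius $r\le1$
centered on $\Gamma$ have measure $\sim r^k$. Functions in $H^s(\Gamma)$ with
$s>k/2$ are identified with their continuous representatives.

Let $\Phi\colon\R^d\to\R$ be even, continuous and integrable with $\Phi(0)=1$.
We assume that $w:=1/\widehat\Phi$ is continuously differentiable and that, for
some $\theta>d/2$,
\begin{equation}\label{eq:kernel}
w(\xi)\sim\br{\xi}^{2\theta},\qquad
D(\xi):=\frac{\xi\cdot\nabla w(\xi)}{w(\xi)}\to2\theta
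\quad\text{as }|\xi|\to\infty.
\end{equation}
In particular, $D$ is bounded. The main example is the \emph{Mat\'ern kernel}
$\Phi_\theta$, for which $w$ is a multiple of $\br{\xi}^{2\theta}$ and
$D(\xi)=2\theta|\xi|^2/\br{\xi}^2$.

A compactly supported example is the \emph{tapered Mat\'ern kernel}
$\Phi=\psi\Phi_\theta$, cp.\ \cite{FGN06}, where $\psi\in C_c^\infty(\R^d)$ is
even, $\psi(0)=1$ and $\widehat\psi\ge0$. Here, $\widehat\Phi>0$ is the
convolution of $\widehat\Phi_\theta$ with a rapidly decaying probability
density. Dominated convergence, based on
$\br{\xi-y}^{-t}\le2^{t/2}\br{\xi}^{-t}\br{y}^t$ for $t\ge0$, gives
$\widehat\Phi/\widehat\Phi_\theta\to1$ and
$\xi\cdot\nabla\widehat\Phi/\widehat\Phi_\theta\to-2\theta$ at infinity. Hence,
\eqref{eq:kernel} holds.

We set $K_\delta(x,y):=\Phi((x-y)/\delta)$. On $\Gamma$, the native space of
this kernel is $H^\tau(\Gamma)$, where
\[
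m:=\frac{d-k}{2},\qquad\tau:=\theta-m>\frac k2.
\]

Given point sets $X_1,X_2,\ldots$ and lengthscales $\delta_1,\delta_2,\ldots$,
the classical multiscale method interpolates the current residual on $X_\ell$
with the kernel $K_{\delta_\ell}$. Its coefficient vectors solve
\begin{equation}\label{eq:classical}
\mathbf K_{\ell,\ell}\mathbf c_\ell
=f|_{X_\ell}-\sum_{\ell'<\ell}\mathbf K_{\ell,\ell'}\mathbf c_{\ell'},\qquad
\mathbf K_{\ell,\ell'}
=\big[K_{\delta_{\ell'}}(x,y)\big]_{x\in X_\ell,\,y\in X_{\ell'}}.
\end{equation}
We take $X_n=\{x_n\}$, so that all diagonal blocks are equal to $1$. For a
\emph{coupling parameter} $\eta>0$, we set
\begin{equation}\label{eq:scales}
\lambda:=\eta^k,\qquad\delta_n:=(1+n/\lambda)^{-1/k},\quad n\ge0.
\end{equation}
Thus, $\delta_0=1$ and $n^{1/k}\delta_n\to\eta$. Starting from $f_0=0$, the
system \eqref{eq:classical} turns into
\begin{equation}\label{eq:scheme}
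c_n=f(x_n)-f_{n-1}(x_n),\qquad f_n=f_{n-1}+c_nK_{\delta_n}(\cdot,x_n).
\end{equation}
Our main result reads as follows.

\begin{theorem}\label{thm:main}
Let $\Phi$ satisfy \eqref{eq:kernel}, and let $x_1,x_2,\ldots$ be independent
random points in $\Gamma$ whose densities with respect to $\nu$ take values in
$[a,b]\subset(0,\infty)$. There exist $\eta_0\ge1$ and $\bar s>\tau$, depending
only on $\Gamma,\Phi,a,b$, such that the following holds for all $\eta\ge\eta_0$
and $0<s<\bar s$, with constants that may depend on $\eta$ and the Sobolev
indices.
\begin{enumerate}
\item[(i)] For $f\in H^s(\Gamma)$, $0\le t\le s$ and $N\ge1$, we have
\[
\big(\E\|f-f_N\|_{H^t(\Gamma)}^2\big)^{1/2}
\le CN^{-(s-t)/k}\|f\|_{H^s(\Gamma)}.
\]
If $s>k/2$, then also
$\big(\E\|f-f_N\|_{L^\infty(\Gamma)}^2\big)^{1/2}
\le CN^{-s/k+1/2}\|f\|_{H^s(\Gamma)}$.
\item[(ii)] For $f\in H^s(\Gamma)$, with probability at least $1-\varepsilon$,
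\[
\|f-f_N\|\le C\varepsilon^{-1/2}N^{-s/k}\|f\|_{H^s(\Gamma)}
\quad\text{for all }N\ge1.
\]
Moreover, $N^{s/k}\|f-f_N\|\to0$ almost surely.
\item[(iii)] For every $f\in L^2(\Gamma)$, we have $\E\|f-f_N\|^2\to0$ and
\[
\|f\|_{H^s(\Gamma)}^2\sim\sum_{n=1}^\infty n^{2s/k-1}\,\E c_n^2,
\]
where the series is finite if and only if $f\in H^s(\Gamma)$.
\end{enumerate}
\end{theorem}

No deterministic or randomized method based on $N$ function values has better
rates than those in (i), see \cite{Hei09} for Lipschitz domains. By
independence, $\E c_n^2\sim\E\|f-f_{n-1}\|^2$. Therefore, (iii) is also an
inverse theorem, which recovers the smoothness of $f$ from the decay of the
error. Inverse theorems for single-scale kernel approximation can be found in
\cite{Wz26}.

\section{Change of scale bound for native space norms}\label{sec:scale}
For an even weight $W\colon\R^d\to(0,\infty)$ and $0<\delta\le1$, we define
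\[
\|u\|_{W,\delta}^2:=(2\pi)^{-d}\delta^{-2m}
\int_{\R^d}|\widehat u(\omega)|^2W(\delta\omega)\,d\omega
\]
and denote the corresponding inner product by $(\cdot,\cdot)_{W,\delta}$. For
$W=\br{\cdot}^{2t}$, we write $\|u\|_{t,\delta}$. If $t\ge0$, then
\begin{equation}\label{eq:dilation}
\|u\|_{t,\delta}=\delta^{k/2}\|u(\delta\,\cdot)\|_{H^t(\R^d)}
\sim\delta^{-m}\big(\|u\|_{L^2(\R^d)}+\delta^t\|u\|_{H^t(\R^d)}\big).
\end{equation}
On $\Gamma$, we use $\|g\|_{H^t_\delta}:=\|g\|+\delta^t\|g\|_{H^t(\Gamma)}$. We
first record the scaled form of the standard trace and extension theorems.

\begin{lemma}\label{lem:trace}
There are linear operators $E_\delta$ such that, uniformly in $0<\delta\le1$,
\[
\|E_\delta g\|_{t+m,\delta}\le C_t\|g\|_{H^t_\delta}\quad(t\ge0),\qquad
\|u|_\Gamma\|_{H^t_\delta}\le C_t\|u\|_{t+m,\delta}\quad(t>0),
\]
and $(E_\delta g)|_\Gamma=g$ for $g\in H^t(\Gamma)$, $t>0$.
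\end{lemma}
\begin{proof}
For $k=d$, we take Stein's extension operator \cite{Ste70}, which is bounded
from $H^t(\Gamma)$ to $H^t(\R^d)$ for all $t\ge0$, and use \eqref{eq:dilation}.

For $k<d$, consider first the flat case $\R^k\times\{0\}$ with $\delta=1$. The
second estimate is the trace theorem. The operator with partial Fourier
transform $\widehat g(\omega')\exp(-\br{\omega'}^2|y|^2)$, $y\in\R^{d-k}$, is a
right inverse of the trace, and it maps $H^t(\R^k)$ to $H^{t+m}(\R^d)$ for all
$t$. A dilation gives both estimates for all $\delta$. By \eqref{eq:dilation},
fixed smooth cutoffs and diffeomorphisms act boundedly in the scaled norms,
uniformly in $\delta$. A finite atlas that flattens $\Gamma$ and a partition of
unity now yield the claim.
\end{proof}

The native space norm corresponds to the weight $w$. To reach the endpoint
$s=\tau$, we increase this weight slightly at high frequencies. Let
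$\kappa_0:=(\theta-d/2)/4$. For $0\le\kappa\le\kappa_0$ and $R\ge1$, we set from
now on
\[
\chi_R(\xi):=\max\{1,\br{\xi}/R\},\qquad W:=w\chi_R^{2\kappa}.
\]
For $e\in H^{\tau+\kappa}(\Gamma)$, we define the \emph{energy}
\[
V_\delta(e):=\min\big\{\|u\|_{W,\delta}^2:
u\in H^{\theta+\kappa}(\R^d),\ u|_\Gamma=e\big\}.
\]
The minimizer is called the \emph{minimal extension} of $e$. It is orthogonal to
all functions that vanish on $\Gamma$. For $\kappa=0$, the energy is $\delta^k$
times the squared native space norm of $K_\delta$ on $\Gamma$. In this section
and the next, constants do not depend on $\kappa$, $R$ or $\eta$, unless we say
so.

The following lemma shows that the low frequencies of a minimal extension are
controlled by its $L^2$-norm on $\Gamma$ alone. We denote by $u_{\le r}$ the
function whose Fourier transform equals $\widehat u(\omega)$ for
$\br{\delta\omega}\le r$ and vanishes elsewhere.

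\begin{lemma}\label{lem:low}
For every $\varepsilon>0$, there is a constant $C_\varepsilon$ such that the
minimal extension $u$ of any $e\in H^{\tau+\kappa}(\Gamma)$ satisfies
\[
\|u_{\le r}\|_{W,\delta}^2\le\varepsilon V_\delta(e)
+C_\varepsilon r^{2\tau}\|e\|^2,\qquad1\le r\le R.
\]
\end{lemma}
\begin{proof}
We work with complex-valued functions and set $Qv:=v-E_\delta(v|_\Gamma)$. Since
$Qv$ vanishes on $\Gamma$,
\begin{equation}\label{eq:orth}
(Qv,u)_{W,\delta}=0\quad\text{for all }v\in H^{\theta+\kappa}(\R^d).
\end{equation}
By Lemma~\ref{lem:trace} and interpolation, $Q$ is bounded with respect to
$\|\cdot\|_{t,\delta}$, uniformly in $\delta$ and in $|t-\theta|\le2\kappa_0$.

If an operator has norm at most $C$ for two weights $W_1$ and $W_2$, then it has
norm at most $\sqrt2C$ for their maximum and for their minimum. For the maximum,
one adds the two squared estimates. For the minimum, one splits the argument in
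frequency according to which weight is smaller. For $|t|\le\kappa_0$, the weight
$\br{\cdot}^{2\theta}\chi_R^{2\kappa}\chi_r^{2t}$ arises by two rounds of these
operations from constant multiples of $\br{\cdot}^{2t'}$ with
$t'\in\{\theta,\theta+\kappa,\theta+t,\theta+\kappa+t\}$. Let $\Lambda$ be the
Fourier multiplier with symbol $\chi_r(\delta\omega)$. It follows that
\[
Q_z:=\Lambda^zQ\Lambda^{-z},\qquad|\operatorname{Re}z|\le\kappa_0,
\]
has norm at most $M$ with respect to $\|\cdot\|_{W,\delta}$, where $M\ge1$
depends only on $\Gamma$ and $\Phi$.

For band-limited $v_1,v_2$, the function
$(Q_zv_1,v_2)_{W,\delta}=(Q\Lambda^{-z}v_1,\Lambda^{\bar z}v_2)_{W,\delta}$ is
entire in $z$. By Cauchy's estimate, its derivative on
$[-\kappa_0/2,\kappa_0/2]$ is bounded by
$(2M/\kappa_0)\|v_1\|_{W,\delta}\|v_2\|_{W,\delta}$. Consequently,
$Q_{-\alpha}-Q_\alpha$ has norm at most $1/2$ for $\alpha:=\kappa_0/(8M)$.

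Now let $\tilde u:=\Lambda^{-\alpha}u$. From \eqref{eq:orth} and the definition
of $Q$, we obtain
\[
(Q_\alpha\tilde u,\tilde u)_{W,\delta}=(Q\Lambda^{-2\alpha}u,u)_{W,\delta}=0,
\qquad Q_{-\alpha}\tilde u=\tilde u-\Lambda^{-\alpha}E_\delta e.
\]
Hence,
$|(\tilde u-\Lambda^{-\alpha}E_\delta e,\tilde u)_{W,\delta}|
\le\frac12\|\tilde u\|_{W,\delta}^2$. Since $\chi_r(\xi)=1$ for $\br{\xi}\le r$,
this gives
\begin{equation}\label{eq:shift}
\|u_{\le r}\|_{W,\delta}\le\|\tilde u\|_{W,\delta}
\le2\|\Lambda^{-\alpha}E_\delta e\|_{W,\delta}.
\end{equation}
For any $S\ge1$, distinguishing $\br{\xi}>Sr$ from $\br{\xi}\le Sr$ and using
$r\le R$ shows
\[
W\chi_r^{-2\alpha}\le S^{-2\alpha}W
+CS^{2\tau+2\kappa_0}r^{2\tau}\br{\cdot}^{2m}.
\]
Furthermore, $\|E_\delta e\|_{W,\delta}^2=\|u-Qu\|_{W,\delta}^2
\le(1+M)^2V_\delta(e)$, and $\|E_\delta e\|_{m,\delta}\le C\|e\|$ by
Lemma~\ref{lem:trace}. We insert these bounds into \eqref{eq:shift} and choose
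$S$ with $4(1+M)^2S^{-2\alpha}\le\varepsilon$.
\end{proof}

We can now differentiate the energy with respect to the lengthscale.

\begin{theorem}\label{thm:scale}
The inequality
\begin{equation}\label{eq:scale}
V_{\mu\delta}(e)\le\mu^{2s}V_\delta(e)+A\log(1/\mu)\|e\|^2
\end{equation}
holds for all $\mu,\delta\in(0,1]$ and $e\in H^{\tau+\kappa}(\Gamma)$ in each of
the following cases.
\begin{enumerate}
\item[(a)] $\kappa=0$ and $0\le s<\tau$, with a constant $A=A(s)$.
\item[(b)] $0<\kappa\le\kappa_0$, $R\ge R_0(\kappa)$ and $s=\tau+\kappa/2$, with
$A=C_0\kappa R^{2\tau}$. Here, $R_0(\kappa)$ is a suitable threshold, and $C_0$
depends only on $\Gamma$ and $\Phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\phi(t):=V_{\exp(-t)}(e)$ for $t\ge0$. Away from the sphere $\br{\xi}=R$,
we have
\[
\frac{\xi\cdot\nabla W(\xi)}{W(\xi)}=D(\xi)+D_R(\xi),\qquad
D_R(\xi):=2\kappa\frac{|\xi|^2}{\br{\xi}^2}\mathbf 1_{\{\br{\xi}>R\}}.
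\]
This function is bounded, so $\phi$ is locally Lipschitz continuous. It
therefore suffices to prove
\begin{equation}\label{eq:ode}
\phi'(t)\le-2s\phi(t)+A\|e\|^2
\end{equation}
at every $t>0$ where $\phi$ is differentiable. Let $u$ be the minimal extension
for $\delta=\exp(-t)$. The differentiable function
$t'\mapsto\|u\|_{W,\exp(-t')}^2$ lies above $\phi$ and touches it at $t$. The
derivatives thus agree, that is,
\begin{equation}\label{eq:derivative}
\phi'(t)=(2\pi)^{-d}\delta^{-2m}\int_{\R^d}|\widehat u(\omega)|^2
\big[(2m-D-D_R)W\big](\delta\omega)\,d\omega.
\end{equation}

Given $\varepsilon>0$, assumption \eqref{eq:kernel} provides $r\ge1$ with
$2m-D\le-2\tau+\varepsilon+C\mathbf 1_{\{\br{\cdot}\le r\}}$. If $R\ge r$,
Lemma~\ref{lem:low} shows that the term $2m-D$ contributes at most
\begin{equation}\label{eq:first}
(-2\tau+2\varepsilon)\phi(t)+C'_\varepsilon\|e\|^2
\end{equation}
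to \eqref{eq:derivative}. For $\kappa=0$, the value of $R$ is irrelevant and
$D_R=0$. This proves (a).

In case (b), we have $D_R\ge\frac32\kappa\mathbf 1_{\{\br{\cdot}>R\}}$ as soon
as $R\ge2$. By Lemma~\ref{lem:low} with radius $R$ and $\varepsilon=1/6$, the
term $-D_R$ contributes at most
\[
-\tfrac32\kappa\big(\phi(t)-\|u_{\le R}\|_{W,\delta}^2\big)
\le-\tfrac54\kappa\phi(t)+C\kappa R^{2\tau}\|e\|^2.
\]
We add \eqref{eq:first} with $\varepsilon=\kappa/8$ and choose
$R_0(\kappa)\ge\max\{2,r\}$ such that
$C'_{\kappa/8}\le\kappa R_0(\kappa)^{2\tau}$. This yields \eqref{eq:ode} with
$2s=2\tau+\kappa$.
\end{proof}

\section{Contraction of a single residual correction}\label{sec:step}
We next show that one correction compensates, on average, for the last term in
\eqref{eq:scale}. To cover finite point clouds at the same time, we assume
\begin{equation}\label{eq:sites}
x_n=\pi(y_n),\qquad|\pi(y)-y|\le h\quad\text{for all }y\in\Gamma.
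\end{equation}
Here, $\pi\colon\Gamma\to\Gamma$ is a fixed measurable map, and the $y_n$ are
independent with densities in $[a,b]$. Theorem~\ref{thm:main} concerns the case
$\pi=\operatorname{id}$, $h=0$.

\begin{lemma}\label{lem:local}
For $t>d/2$, there are $C,\gamma>0$ such that all $u\in H^t(\R^d)$ and
$\delta\in(0,1]$ with $\delta\ge h$ satisfy
\[
\|u\circ\pi-u\|\le C(h/\delta)^\gamma\|u\|_{t,\delta},\qquad
\|u\circ\pi\|+\delta^{k/2}\|u\|_{L^\infty(\R^d)}\le C\|u\|_{t,\delta}.
\]
\end{lemma}
\begin{proof}
Let $0<\gamma<\min\{1,t-d/2\}$ and $U:=u(\delta\,\cdot)$. We tile $\R^d$ by unit
cubes $I$ and denote by $I^*$ the concentric cubes of side length $3$. For
$y\in\Gamma\cap\delta I$, Sobolev's embedding gives
$|u(\pi(y))-u(y)|\le C(h/\delta)^\gamma\|U\|_{H^t(I^*)}$. Moreover,
$\nu(\Gamma\cap\delta I)\le C\delta^k$, and the Sobolev--Slobodeckij norms
satisfy $\sum_I\|U\|_{H^t(I^*)}^2\le C\|U\|_{H^t(\R^d)}^2$. With
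\eqref{eq:dilation}, this proves the first estimate. The second one follows from
the first, Lemma~\ref{lem:trace} and Sobolev's embedding for $U$.
\end{proof}

Let $T$ be the Fourier multiplier with symbol
$\chi_R(\delta\omega)^{2\kappa}-1$. The Fourier transform of $K_\delta(\cdot,x)$
is $\delta^d\exp(-i\omega\cdot x)/w(\delta\omega)$. Therefore,
\begin{equation}\label{eq:reproduce}
\big(v,K_\delta(\cdot,x)\big)_{W,\delta}=\delta^k(v+Tv)(x),\qquad
\|K_\delta(\cdot,x)\|_{W,\delta}^2=\delta^k\Theta,
\end{equation}
where $\Theta:=(2\pi)^{-d}\int\chi_R^{2\kappa}\widehat\Phi\,d\xi$. For
$\kappa=0$, we have $T=0$ and $\Theta=\Phi(0)=1$. As $2\kappa_0<2\theta-d$,
dominated convergence provides $R_1$ such that $\Theta\le9/8$ for all $R\ge R_1$
and $\kappa\le\kappa_0$.

\begin{lemma}\label{lem:correction}
Let $u$ be the minimal extension of $e\in H^{\tau+\kappa}(\Gamma)$, let
$x\in\Gamma$ and $z\in\R$, and set $e':=e-(e(x)+z)K_\delta(\cdot,x)$. Then
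\begin{align}
V_\delta(e')&\le V_\delta(e)+\delta^k\big(z^2-e(x)^2\big)
&&\text{if }\kappa=0,\label{eq:kaczmarz}\\
V_\delta(e')&\le V_\delta(e)
+\delta^k\big(\tfrac32z^2-\tfrac12e(x)^2+8(Tu)(x)^2\big)
&&\text{if }R\ge R_1.\label{eq:kaczmarz2}
\end{align}
If $Rh\le\delta$, then every $v\in H^{\theta+\kappa}(\R^d)$ satisfies
\begin{equation}\label{eq:T}
\|(Tv)\circ\pi\|\le C\kappa R^{-\tau}\|v\|_{W,\delta}.
\end{equation}
\end{lemma}
\begin{proof}
With $c:=e(x)+z$, the function $u-cK_\delta(\cdot,x)$ extends $e'$. By
\eqref{eq:reproduce} and $c^2-2ce(x)=z^2-e(x)^2$, its squared norm is
\[
V_\delta(e)+\delta^k\big(z^2-e(x)^2-2c(Tu)(x)+(\Theta-1)c^2\big).
\]
This gives \eqref{eq:kaczmarz}. For $R\ge R_1$, the last two terms add up to at
most $\frac14c^2+8(Tu)(x)^2$, and $\frac14c^2\le\frac12e(x)^2+\frac12z^2$. This
gives \eqref{eq:kaczmarz2}.

The symbol $\chi_R^{2\kappa}-1$ vanishes for $\br{\xi}\le R$. By convexity in
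$\kappa$, it is at most $(\kappa/\kappa_0)\chi_R^{2\kappa_0}$. For $\br{\xi}>R$,
we have $\br{\xi/R}\le\sqrt2\chi_R(\xi)=\sqrt2\br{\xi}/R$. Hence,
\[
\|Tv\|_{\theta-2\kappa_0,\delta/R}^2
\le C\kappa^2R^{2m}\delta^{-2m}\int_{\R^d}|\widehat v(\omega)|^2
\Big(\frac{\br{\delta\omega}}{R}\Big)^{2\theta}d\omega
\le C\kappa^2R^{-2\tau}\|v\|_{W,\delta}^2.
\]
Since $\theta-2\kappa_0>d/2$, Lemma~\ref{lem:local} at the scale $\delta/R$
yields \eqref{eq:T}.
\end{proof}

We abbreviate $\mu_n:=\delta_n/\delta_{n-1}$ and $t_n:=\log(1/\mu_n)$. By
\eqref{eq:scales}, we have $kt_n=\log(1+1/(\lambda+n-1))$ and
$\delta_n^k=\lambda/(\lambda+n)$. For $\lambda\ge1$ and $n\ge1$, this implies
\begin{equation}\label{eq:steps}
\mu_n\ge\tfrac12,\qquad\tfrac12k\lambda t_n\le\delta_n^k\le k\lambda t_n.
\end{equation}
The modified weight gains a term of order $\kappa$ in the exponent of
\eqref{eq:scale}. In return, the corrections are no longer orthogonal
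projections. The next proof couples $R$ to $\eta$ in such a way that this defect
is only of order $\kappa^3$.

\begin{theorem}\label{thm:step}
There exist $\kappa\in(0,\kappa_0]$ and $\eta_0\ge1$, depending only on
$\Gamma,\Phi,a,b$, with the following property. For every $\eta\ge\eta_0$, there
are $R,B\ge1$, independent of $\pi$ and $h$, such that, with
$\bar s:=\tau+\kappa/4$,
\begin{equation}\label{eq:step}
\E V_{\delta_n}\big(e-(e(x_n)+z)K_{\delta_n}(\cdot,x_n)\big)
\le\mu_n^{2\bar s}V_{\delta_{n-1}}(e)+\tfrac32\delta_n^k\,\E z^2
\end{equation}
for all $n\ge1$ with $\delta_n\ge Bh$, all $e\in H^{\tau+\kappa}(\Gamma)$ and
all random variables $z$, which may depend on $x_n$.
\end{theorem}
\begin{proof}
For the moment, let $\kappa>0$ and $R\ge R_1$ be arbitrary. Let $\gamma$ be the
exponent of Lemma~\ref{lem:local} for $t=\theta$, and choose $B\ge R$ with
$B^{-\gamma}\le\kappa R^{-\tau}$. Let $u$ be the minimal extension of $e$ at the
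scale $\delta_n\ge Bh$. Lemma~\ref{lem:local} and \eqref{eq:T} give
\begin{align*}
\E e(x_n)^2&\ge a\|e\circ\pi\|^2
\ge\tfrac a2\|e\|^2-C\kappa^2R^{-2\tau}V_{\delta_n}(e),\\
\E(Tu)(x_n)^2&\le b\|(Tu)\circ\pi\|^2\le C\kappa^2R^{-2\tau}V_{\delta_n}(e).
\end{align*}
By \eqref{eq:kaczmarz2}, the left hand side of \eqref{eq:step} is thus at most
\begin{equation}\label{eq:intermediate}
\big(1+C_1\kappa^2R^{-2\tau}\delta_n^k\big)V_{\delta_n}(e)
-\tfrac a4\delta_n^k\|e\|^2+\tfrac32\delta_n^k\,\E z^2,
\end{equation}
where $C_1$ depends only on $\Gamma,\Phi,a,b$.

We now fix the parameters. With $C_0$ from Theorem~\ref{thm:scale}, we set
\[
C_2:=\frac{16C_0}{ak},\qquad
\kappa:=\min\big\{\kappa_0,1,(2kC_1C_2)^{-1/2}\big\},
\]
and we define $R$ by $\lambda=C_2\kappa R^{2\tau}$. We choose $\eta_0\ge1$ so
large that $R\ge\max\{R_0(\kappa),R_1\}$ for $\eta\ge\eta_0$. By
\eqref{eq:steps},
\[
1+C_1\kappa^2R^{-2\tau}\delta_n^k\le1+kC_1C_2\kappa^3t_n
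\le1+\tfrac\kappa2t_n\le\mu_n^{-\kappa/2}\le2.
\]
Together with Theorem~\ref{thm:scale}(b), this bounds the first term of
\eqref{eq:intermediate} by
\[
\mu_n^{2\tau+\kappa/2}V_{\delta_{n-1}}(e)+2C_0\kappa R^{2\tau}t_n\|e\|^2.
\]
Finally, $2C_0\kappa R^{2\tau}t_n=\frac a8k\lambda t_n\le\frac a4\delta_n^k$, so
the terms containing $\|e\|^2$ have a nonpositive sum.
\end{proof}

\section{Error estimates and norm equivalence}\label{sec:error}
We fix $\eta\ge\eta_0$ and the parameters of Theorem~\ref{thm:step}, and we
allow constants to depend on them. With $\sigma:=\tau+\kappa>\bar s$,
Lemma~\ref{lem:trace} shows that the norm $V_\delta^{1/2}$ satisfies
$V_\delta(e)^{1/2}\sim\|e\|_{H^\sigma_\delta}$.

The target $f$ need not belong to $H^\sigma(\Gamma)$. We therefore compare $f_n$
with smooth approximations of $f$, which we refine whenever the lengthscale has
been halved. For $j\ge0$, let $g_j$ be a minimizer in
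\[
\Kcal_j:=\min_{g\in H^\sigma(\Gamma)}
\big(\|f-g\|+2^{-j\sigma}\|g\|_{H^\sigma(\Gamma)}\big),
\]
and let $g_{-1}:=0$. We have $\Kcal_j\to0$ for every $f\in L^2(\Gamma)$. Since
$\Kcal_{j-1}\le2^\sigma\Kcal_j$ for $j\ge1$, there holds
\begin{equation}\label{eq:increments}
\|g_j-g_{j-1}\|_{H^\sigma_{2^{-j}}}\le C\Kcal_j,\qquad j\ge0.
\end{equation}
For $0<s<\sigma$, the space $H^s(\Gamma)$ is the real interpolation space
$(L^2(\Gamma),H^\sigma(\Gamma))_{s/\sigma,2}$. Its descriptions by the $K$- and
the $J$-method, see \cite[Chapter 3]{BL76}, give
\begin{equation}\label{eq:KJ}
\|f\|_{H^s(\Gamma)}^2\sim\sum_{j\ge0}2^{2js}\Kcal_j^2,\qquad
\Big\|\sum_{j\ge0}v_j\Big\|_{H^s(\Gamma)}^2
\le C\sum_{j\ge0}2^{2js}\|v_j\|_{H^\sigma_{2^{-j}}}^2
\end{equation}
for arbitrary $v_j\in H^\sigma(\Gamma)$. Applying this to
$f-g_j=\sum_{i>j}(g_i-g_{i-1})$ and using $\|f-g_j\|\le\Kcal_j$, we find
\begin{equation}\label{eq:remainder}
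\|f-g_j\|_{H^s_{2^{-j}}}\le C2^{-js}\|f\|_{H^s(\Gamma)}.
\end{equation}

We group the steps into blocks by $n_j:=\lceil\lambda(2^{jk}-1)\rceil$. For
$n_j\le n\le n_{j+1}$, we have
\begin{equation}\label{eq:blocks}
\delta_n\le2^{-j}\le C\delta_n,\qquad n+1\sim2^{jk},\qquad
\sum_{n_j<i\le n_{j+1}}\delta_i^k\le C.
\end{equation}
For later use, we admit perturbed coefficients
\begin{equation}\label{eq:perturbed}
c_n=f(x_n)+\zeta_n-f_{n-1}(x_n),
\end{equation}
where $\zeta_n$ is a square integrable function of $x_1,\ldots,x_n$.

\begin{lemma}\label{lem:blocks}
Let $n_j\le N\le n_{j+1}$ and $\delta_N\ge Bh$. Suppose that
$\E\big((f-g_i)(x_n)+\zeta_n\big)^2\le\rho_i^2$ whenever $n_i<n\le n_{i+1}$ and
$n\le N$. Then the recursion with the coefficients \eqref{eq:perturbed}
satisfies
\[
\big(\E V_{\delta_N}(g_j-f_N)\big)^{1/2}
\le C\sum_{i=0}^j2^{-(j-i)\bar s}(\Kcal_i+\rho_i).
\]
\end{lemma}
\begin{proof}
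Let $Z_{i,n}:=\delta_n^{-\bar s}\big(\E V_{\delta_n}(g_i-f_n)\big)^{1/2}$, so
that $Z_{-1,0}=0$. We apply \eqref{eq:step} conditionally on
$x_1,\ldots,x_{n-1}$, with $e=g_i-f_{n-1}$ and $z=(f-g_i)(x_n)+\zeta_n$. For
$n_i<n\le\min\{n_{i+1},N\}$, this gives
\[
Z_{i,n}^2\le Z_{i,n-1}^2+\tfrac32\delta_n^{k-2\bar s}\rho_i^2.
\]
By \eqref{eq:blocks}, it follows that
$Z_{i,n}\le Z_{i,n_i}+C2^{i\bar s}\rho_i$. At the start of a block, the triangle
inequality and \eqref{eq:increments} yield
$Z_{i,n_i}\le Z_{i-1,n_i}+C2^{i\bar s}\Kcal_i$. Summing these two estimates over
$i\le j$ proves the claim.
\end{proof}

We are now in a position to prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here, $h=0$ and $\zeta_n=0$, and we may take $\rho_i=\sqrt b\,\Kcal_i$. Setting
$M_j:=\sum_{i\le j}2^{-(j-i)\bar s}\Kcal_i$, we obtain from
Lemma~\ref{lem:blocks} that
\begin{equation}\label{eq:basic}
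\E V_{\delta_N}(g_j-f_N)+\E\|f-f_N\|^2\le CM_j^2,\qquad n_j\le N\le n_{j+1}.
\end{equation}
Since $M_j\to0$, the method converges in mean square for every
$f\in L^2(\Gamma)$. For $s<\bar s$, Young's convolution inequality and
\eqref{eq:KJ} give
\begin{equation}\label{eq:young}
\sum_{j\ge0}2^{2js}M_j^2\le C\|f\|_{H^s(\Gamma)}^2.
\end{equation}

(i) The interpolation inequality between Sobolev norms implies
$\|e\|_{H^t_\delta}\le C\|e\|_{H^{t'}_\delta}$ for $0\le t\le t'$. Hence,
\eqref{eq:remainder}, \eqref{eq:basic} and \eqref{eq:young} yield
\begin{equation}\label{eq:strong}
\E\|f-f_N\|_{H^s_{\delta_N}}^2\le C\delta_N^{2s}\|f\|_{H^s(\Gamma)}^2.
\end{equation}
As $\delta_N\sim N^{-1/k}$, the same interpolation inequality gives the estimate
in $H^t(\Gamma)$. For $s>k/2$, Lemmata~\ref{lem:trace} and \ref{lem:local} show
$\|e\|_{L^\infty(\Gamma)}\le C\delta^{-k/2}\|e\|_{H^s_\delta}$, which gives the
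uniform estimate.

(ii) By \eqref{eq:step}, the random variables
\[
Y_n:=V_{\delta_n}(g_j-f_n)
+\|f-g_j\|^2\Big(1+\tfrac32b\sum_{n<i\le n_{j+1}}\delta_i^k\Big),
\qquad n_j\le n\le n_{j+1},
\]
form a nonnegative supermartingale. They satisfy $\|f-f_n\|^2\le CY_n$ and
$\E Y_{n_j}\le CM_j^2$. The maximal inequality for nonnegative supermartingales
gives, for $r>0$,
\[
\mathbb P\Big(\max_{n_j\le n\le n_{j+1}}n^{s/k}\|f-f_n\|>r\Big)
\le Cr^{-2}2^{2js}M_j^2.
\]
Summation over $j$ and \eqref{eq:young} prove the first assertion. The second
one follows from the Borel--Cantelli lemma.

(iii) Since $\E c_n^2\le b\,\E\|f-f_{n-1}\|^2$, the series is bounded by
$C\|f\|_{H^s(\Gamma)}^2$ because of \eqref{eq:blocks}, \eqref{eq:basic} and
\eqref{eq:young}.

For the converse, let $\|v\|_{W,\delta_n}\le1$. By \eqref{eq:reproduce}, the
Cauchy--Schwarz inequality, Lemma~\ref{lem:trace} and \eqref{eq:T},
\[
\big|\big(v,\E[c_nK_{\delta_n}(\cdot,x_n)]\big)_{W,\delta_n}\big|
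=\delta_n^k\big|\E[c_n(v+Tv)(x_n)]\big|\le C\delta_n^k(\E c_n^2)^{1/2}.
\]
Thus, $\|\E(f_n-f_{n-1})\|_{H^\sigma_{\delta_n}}
\le C\delta_n^k(\E c_n^2)^{1/2}$. For $v_j:=\E(f_{n_{j+1}}-f_{n_j})$, the
Cauchy--Schwarz inequality and \eqref{eq:blocks} now give
\[
2^{2js}\|v_j\|_{H^\sigma_{2^{-j}}}^2
\le C2^{2js}\sum_{n_j<n\le n_{j+1}}\delta_n^k\,\E c_n^2
\le C\sum_{n_j<n\le n_{j+1}}n^{2s/k-1}\,\E c_n^2.
\]
Mean square convergence implies $f=\sum_jv_j$ in $L^2(\Gamma)$. The second
estimate in \eqref{eq:KJ} therefore finishes the proof.
\end{proof}

The recursion is linear in the data. Applying Lemma~\ref{lem:blocks} with $f=0$,
we see that errors in the residuals do not accumulate.

\begin{corollary}\label{cor:stability}
Let $f_N$ be given by \eqref{eq:scheme}, and let $\tilde f_N$ be obtained from
the perturbed recursion \eqref{eq:perturbed}. If $\delta_N\ge Bh$, then
$\E\|f_N-\tilde f_N\|_{H^\sigma_{\delta_N}}^2\le C\max_{n\le N}\E\zeta_n^2$.
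\end{corollary}

\section{Multiscale algorithm on point clouds}\label{sec:algorithm}
\subsection{Random selection}
Let $X\subset\Gamma$ be an arbitrary finite set with fill-distance
$h=\max_{y\in\Gamma}\min_{x\in X}|x-y|$, and let $\pi$ map each point of
$\Gamma$ to a nearest site. We draw the $x_n$ independently from $X$, giving
$x\in X$ a probability between $a\nu(\pi^{-1}(x))$ and $b\nu(\pi^{-1}(x))$. This
is the situation of \eqref{eq:sites}.

If $X$ is quasi-uniform, all cells $\pi^{-1}(x)$ have measure $\sim h^k$, and
uniform draws are admissible. Moreover, every $X$ contains a quasi-uniform
subset with fill-distance at most $2h$, namely a maximal $h$-separated one.

\begin{theorem}\label{thm:cloud}
Let $\eta\ge\eta_0$ and $k/2<s<\bar s$. There is $c_*>0$ such that the estimates
of Theorem~\ref{thm:main}(i) hold for $1\le N\le c_*h^{-k}$, with $c_*$ and all
constants independent of $X$. In particular, $N=\lfloor c_*h^{-k}\rfloor$ steps
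give
\[
\big(\E\|f-f_N\|^2\big)^{1/2}\le Ch^s\|f\|_{H^s(\Gamma)}.
\]
\end{theorem}
\begin{proof}
With $c_*:=B^{-k}/2$, we have $\delta_N^{-k}\le2N\le(Bh)^{-k}$. Let
$n_j\le N\le n_{j+1}$. For $i\le j$, we have $2^{-i}\ge h$, so
Lemmata~\ref{lem:trace} and \ref{lem:local} and \eqref{eq:remainder} give
\[
\|(f-g_i)\circ\pi\|\le C\|f-g_i\|_{H^s_{2^{-i}}}
\le C2^{-is}\|f\|_{H^s(\Gamma)}.
\]
Lemma~\ref{lem:blocks} therefore applies with
$\rho_i=C2^{-is}\|f\|_{H^s(\Gamma)}$. It yields \eqref{eq:strong}, from which
the estimates follow as before. If $\lfloor c_*h^{-k}\rfloor=0$, the last
assertion is trivial.
\end{proof}

If interpolation on $X$ is desired, one may continue the recursion with the
lengthscale frozen at $\delta_N$. For $f\in H^\tau(\Gamma)$, inequality
\eqref{eq:kaczmarz} with $z=0$ shows that the native space norm of the error
does not increase and that $\sum_n\E c_n^2<\infty$. Hence, by \eqref{eq:strong},
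the bound $Ch^\tau\|f\|_{H^\tau(\Gamma)}$ persists, while the residual on $X$
tends to zero in mean square.

\subsection{Greedy selection}
Randomness can be replaced by the rule of \cite{SW00}, which selects a site with
the largest residual.

\begin{theorem}\label{thm:greedy}
Let $X\subset\Gamma$ be finite with fill-distance $h$, or let $X=\Gamma$ and
$h=0$. Let $x_n$ maximize $|f-f_{n-1}|$ over $X$. For $0<s<\tau$ and all
sufficiently large $\eta$, there are $C,c_*>0$ such that every
$f\in H^\tau(\Gamma)$ and every $N\ge1$ with $Nh^k\le c_*$ satisfy
\[
\|f-f_N\|+\min_{0\le n<N}\max_{x\in X}|f(x)-f_n(x)|
\le CN^{-s/k}\|f\|_{H^\tau(\Gamma)}.
\]
The constants and the threshold for $\eta$ do not depend on $X$.
\end{theorem}
\begin{proof}
We take $\kappa=0$ and fix $s'\in(s,\tau)$. Let $e:=f-f_{n-1}$ and
$\delta_n\ge Bh$, with $B\ge1$ still to be chosen. As $\|e\circ\pi\|\le|c_n|$,
Lemma~\ref{lem:local} gives
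$\|e\|^2\le2c_n^2+CB^{-2\gamma}V_{\delta_{n-1}}(e)$. By
Theorem~\ref{thm:scale}(a),
\[
V_{\delta_n}(e)\le\big(\mu_n^{2s'}+CA(s')B^{-2\gamma}t_n\big)
V_{\delta_{n-1}}(e)+2A(s')t_nc_n^2.
\]
Let $\lambda\ge\max\{1,8A(s')/k\}$. By \eqref{eq:steps}, the last term is at
most $\frac12\delta_n^kc_n^2$, and
$\mu_n^{2s}-\mu_n^{2s'}\ge2(s'-s)4^{-s'}t_n$. For large $B$, the bracket is
therefore at most $\mu_n^{2s}$. Inequality \eqref{eq:kaczmarz} with $z=0$ now
yields
\[
V_{\delta_n}(f-f_n)\le\mu_n^{2s}V_{\delta_{n-1}}(f-f_{n-1})
-\tfrac12\delta_n^kc_n^2.
\]
With $c_*:=B^{-k}/2$, this holds for all $n\le N$. Multiplying by
$\delta_n^{-2s}$ and summing, we obtain
\[
\delta_N^{-2s}V_{\delta_N}(f-f_N)+\frac12\sum_{n=1}^N\delta_n^{k-2s}c_n^2
\le V_1(f)\le C\|f\|_{H^\tau(\Gamma)}^2.
\]
It remains to note that $\sum_{n\le N}\delta_n^{k-2s}\sim N^{2s/k}$ and
$|c_n|=\max_X|f-f_{n-1}|$.
\end{proof}

The multiscale $f$-greedy algorithm of \cite{AIMW26} likewise reaches the
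exponent $\tau/k$ on domains up to an arbitrarily small loss. It interpolates at
all selected sites of a level and needs $\Ocal(\#X\,N^2)$ operations. Here, a
step only updates the residual on $X$, so $\Ocal(\#X\,N)$ operations suffice.

\subsection{Computational cost}
We return to random sites. The only work in \eqref{eq:scheme} is the evaluation
of $f_{n-1}(x_n)$. Algorithm~\ref{alg:main} restricts it to the kernels whose
centers lie within $\varrho\ge1$ of their lengthscales from $x_n$. We count a
kernel evaluation as one operation.

\begin{algorithm}[htb]
\caption{Multiscale approximation with one site per level}\label{alg:main}
\begin{tabular}{ll}
\textbf{Input:} & Sites $x_1,\ldots,x_N$, values $f(x_n)$, parameters
$\eta,\varrho$.\\
\textbf{Output:} & Coefficients of
$\tilde f_N=\sum_{n\le N}\tilde c_nK_{\delta_n}(\cdot,x_n)$.
\end{tabular}
\begin{algorithmic}[1]
\FOR{$n=1,\ldots,N$}
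\STATE Set $\delta_n\gets(1+n/\eta^k)^{-1/k}$.
\STATE Find $I_n\gets\{i<n:|x_n-x_i|\le\varrho\delta_i\}$.
\STATE Set $\tilde c_n\gets f(x_n)
-\sum_{i\in I_n}\tilde c_iK_{\delta_i}(x_n,x_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cost}
Assume the setting of Theorem~\ref{thm:main} or of Theorem~\ref{thm:cloud}, and
let $N\ge2$. Algorithm~\ref{alg:main} can be run with expected cost
$\Ocal(\varrho^kN\log N)$. If $\Phi$ is supported in the ball of radius
$\varrho$, then $\tilde f_N=f_N$, and the expected cost is $\Ocal(N\log N)$. For
$\Phi=\Phi_\theta$ and a suitable $\varrho\sim\log N$, the function $\tilde f_N$
satisfies the estimates of Theorem~\ref{thm:main}(i), and the expected cost is
$\Ocal(N\log^{k+1}N)$.
\end{theorem}
\begin{proof}
We maintain a $2^d$-tree of cubes, with side length $\varrho2^{-j}$ at depth
$j$. A site $x_i$ with $n_j<i\le n_{j+1}$ is stored in the cube of depth $j$
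that contains it. The depth of the tree is $\Ocal(\log N)$. Since
$\delta_i\le2^{-j}$, all indices in $I_n$ are found in the $3^d$ cubes around
$x_n$ at each depth. These cubes are children of the corresponding cubes at the
previous depth, so locating them costs $\Ocal(\log N)$. The site $x_n$ is
independent of its predecessors. The expected number of sites stored in such a
cube is therefore at most $Cn_{j+1}(\varrho2^{-j}+h)^k\le C\varrho^k$. This
proves the cost bound.

For $\Phi=\Phi_\theta$, the algorithm performs the perturbed recursion
\eqref{eq:perturbed} with $|\zeta_n|\le\varepsilon\sum_{i<n}|\tilde c_i|$, where
$\varepsilon:=\sup_{|x|\ge\varrho}\Phi_\theta(x)$. Let
$Z:=\max_{n\le N}(\E\zeta_n^2)^{1/2}$, which is finite. We have
\[
\tilde c_n=c_n+\zeta_n+(f_{n-1}-\tilde f_{n-1})(x_n).
\]
By independence, \eqref{eq:strong}, Corollary~\ref{cor:stability} and, for
$h>0$, Lemma~\ref{lem:local}, this implies
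$(\E\tilde c_n^2)^{1/2}\le C(\|f\|_{H^s(\Gamma)}+Z)$. Hence,
$Z\le C\varepsilon N(\|f\|_{H^s(\Gamma)}+Z)$. As $\Phi_\theta$ decays
exponentially, some $\varrho\sim\log N$ achieves
$C\varepsilon N\le\frac12N^{-\bar s/k}$. Then
$Z\le N^{-\bar s/k}\|f\|_{H^s(\Gamma)}$, and Corollary~\ref{cor:stability} shows
that \eqref{eq:strong} holds for $\tilde f_N$.
\end{proof}

\section{Influence of the coupling parameter}\label{sec:eta}
\subsection{Convergence for every coupling parameter}
For Mat\'ern kernels on domains, a large $\eta$ is needed only for a high order,
and not for convergence. This also applies to the classical method, for which it
removes the condition $C(\mu^\theta+\eta^{-\theta})<1$ of \cite{Wen10,AKMW24}.

\begin{theorem}\label{thm:every}
Let $k=d$, $\Phi=\Phi_\theta$, and let $\eta>0$ be arbitrary.
\begin{enumerate}
\item[(a)] Assertions (i)--(iii) of Theorem~\ref{thm:main} hold for
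$0<s<\bar s(\eta)$, with some $\bar s(\eta)>0$.
\item[(b)] Let $\mu\in(0,1)$, let $X_1,X_2,\ldots$ have fill-distances with
$h_{\ell+1}\le\mu h_\ell$ and $h_1$ sufficiently small, and let
$\delta_\ell=\eta h_\ell$. There is $q<1$ such that the residual $e_L$ of the
classical method \eqref{eq:classical} after $L$ levels satisfies
$\|e_L\|\le Cq^L\|f\|_{H^\theta(\Gamma)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We take $\kappa=0$. Since $m=0$ and $D\ge0$, formula \eqref{eq:derivative} shows
$\phi'\le0$. In addition, \eqref{eq:ode} gives
$\phi'\le-\theta\phi+A\|e\|^2$ with $A=A(\theta/2)$.

(a) For $0<\vartheta\le1$, we have $\phi'\le\vartheta\phi'$. Hence,
\eqref{eq:scale} holds with $s=\vartheta\theta/2$ and the constant
$\vartheta A$. The quotient $t_n/\delta_n^k$ is bounded in $n$, so we can choose
$\vartheta$ with $\vartheta At_n\le a\delta_n^k$ for all $n$. Together with
\eqref{eq:kaczmarz}, this gives \eqref{eq:step} for $h=0$ and
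$\bar s=\vartheta\theta/2$. Section~\ref{sec:error} then applies unchanged with
$\sigma=\theta$.

(b) The residual $e=e_\ell$ vanishes on $X_\ell$. Applying Lemma~\ref{lem:local}
to $E_{\delta'}e$, with $\delta'$ a large fixed multiple of $h_\ell$, gives the
usual sampling inequality $\|e\|\le Ch_\ell^\theta\|e\|_{H^\theta(\Gamma)}$. For
every $\varepsilon>0$ and all sufficiently small $\delta$, we have
$(\delta^2+|\xi|^2)^\theta\le(\varepsilon+C_\varepsilon D(\xi))w(\xi)$. For
$\delta=\exp(-t)\in[\mu\delta_\ell,\delta_\ell]$ and the minimal extension $u$,
it follows from \eqref{eq:derivative} that, almost everywhere,
\[
\|e\|^2\le C(\eta\mu)^{-2\theta}\delta^{2\theta}\|u\|_{H^\theta(\R^d)}^2
\le C(\eta\mu)^{-2\theta}\big(\varepsilon\phi(t)-C_\varepsilon\phi'(t)\big).
\]
We insert this into $\phi'\le-\theta\phi+A\|e\|^2$ and choose $\varepsilon$
small. This gives $\phi'\le-c\phi$ on that range, with $c=c(\eta,\mu)>0$.
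Neither interpolation nor a further decrease of $\delta$ increases the energy.
Thus, $V_{\delta_{\ell+1}}(e_{\ell+1})\le\mu^cV_{\delta_\ell}(e_\ell)$, which
proves the claim.
\end{proof}

\subsection{Exact order on the torus}
In the periodic case, the order can be determined for every $\eta$. Let $k=d$,
let the $x_n$ be independent and uniformly distributed on $\R^d/\Z^d$, and
replace $K_\delta(x,y)$ in \eqref{eq:scheme} by
$\sum_{z\in\Z^d}K_\delta(x+z,y)$. For $\beta\ge0$, we define
\[
G(\beta):=\frac{\lambda}{(2\pi)^d}\int_{\R^d}\widehat\Phi(\xi)^2
\int_0^\infty\exp\Big(\beta t-2\lambda\int_0^t
\widehat\Phi\big(\exp(-v/d)\xi\big)\,dv\Big)\,dt\,d\xi
\]
and $\beta_*:=\sup\{\beta\ge0:G(\beta)<1\}$. The proof below uses a renewal
equation for the mean square error. Equations of this kind are familiar from
stochastic gradient descent with fixed features, see \cite{PLPP21}.

\begin{theorem}\label{thm:torus}
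Let $\Phi$ be a Mat\'ern kernel or the Gaussian $\exp(-|x|^2)$, let $\eta>0$,
and let $f\neq0$ be smooth and periodic. Then
\[
\big(\E\|f-f_N\|^2\big)^{1/2}=N^{-s_*/d+o(1)},\qquad s_*:=d\beta_*/2.
\]
The order satisfies $0<s_*\le d\eta^d\widehat\Phi(0)$. As $\eta\to\infty$, it
tends to $2\theta-d/2$ for the Mat\'ern kernel and to infinity for the Gaussian.
\end{theorem}
\begin{proof}
We first examine $G$. Write $\widehat\Phi(\xi)=\varphi(|\xi|)$, where $\varphi$
is positive and decreasing. For $t\le d\log|\xi|$, the integral over $v$ is at
most $d\int_1^\infty\varphi(r)\,dr/r$. The integral over $t$ is therefore at
least $c|\xi|^{d\beta}$ for $|\xi|\ge2$, and it diverges if
$\beta\ge2\lambda\varphi(0)$. Thus,
\begin{equation}\label{eq:necessary}
G(\beta)<\infty\quad\text{implies}\quad\beta<2\lambda\varphi(0)
\quad\text{and}\quad
\int_{\R^d}\widehat\Phi(\xi)^2\br{\xi}^{d\beta}\,d\xi<\infty.
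\end{equation}
This gives $s_*\le d\lambda\varphi(0)$ and, for the Mat\'ern kernel,
$s_*\le2\theta-d/2$.

Conversely, let $0<2\beta<\lambda\varphi(0)$ and define $r$ by
$\lambda\varphi(r)=2\beta$. For $|\xi|\le r$, the integral over $t$ is at most
$2/(3\lambda\varphi(|\xi|))$. For $|\xi|>r$, splitting it at $t=d\log(|\xi|/r)$
bounds it by $\frac{4}{3\beta}(|\xi|/r)^{d\beta}$. Since $\Phi(0)=1$, we obtain
\[
G(\beta)\le\frac23+\frac{8}{3(2\pi)^d}\int_{|\xi|>r}
\frac{\varphi(|\xi|)^2}{\varphi(r)}\Big(\frac{|\xi|}{r}\Big)^{d\beta}d\xi.
\]
The last integral tends to zero as $r\to\infty$, provided that $d\beta$ stays
below a fixed number, which must be less than $4\theta-d$ in the Mat\'ern case.
Letting $\beta\to0$ proves $s_*>0$, and letting $\lambda\to\infty$ proves the
two limits.

We turn to the error. For $\omega\in2\pi\Z^d$, let $p_n(\omega)$ be the mean
square modulus of the Fourier coefficient of $f-f_n$. Set
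$\mathcal E_n:=\sum_\omega p_n(\omega)=\E\|f-f_n\|^2$ and
$q_n(\omega):=\delta_n^d\widehat\Phi(\delta_n\omega)$. The $n$-th step subtracts
$c_nq_n(\omega)\exp(-i\omega\cdot x_n)$ from that coefficient. Averaging over
$x_n$ gives
\begin{equation}\label{eq:moments}
p_n=(1-2q_n)p_{n-1}+q_n^2\mathcal E_{n-1}.
\end{equation}
In particular, $p_n\ge q_n^2(\mathcal E_{n-1}-p_{n-1})$, so all $\mathcal E_n$
are positive. Fix $i_0\ge1$ with $q_n\le1/4$ for $n\ge i_0$, and set
$P_{i,n}:=\prod_{i<l\le n}(1-2q_l)$. Iterating \eqref{eq:moments}, we find
\begin{equation}\label{eq:renewal}
\mathcal E_n=\sum_\omega P_{i_0,n}(\omega)p_{i_0}(\omega)
+\sum_{i_0<i\le n}A_{i,n}\mathcal E_{i-1},\qquad
A_{i,n}:=\sum_\omega q_i(\omega)^2P_{i,n}(\omega).
\end{equation}
Let $i,n\to\infty$ with $\log(n/i)\to t$. Since
$\delta_l^d=\lambda/(\lambda+l)$, both $\log P_{i,n}$ and $iA_{i,n}$ are
asymptotically Riemann sums. With $\xi=\delta_i\omega$ and $0\le P_{i,n}\le1$,
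we get
\begin{equation}\label{eq:riemann}
iA_{i,n}\to H(t):=\frac{\lambda}{(2\pi)^d}\int_{\R^d}\widehat\Phi(\xi)^2
\exp\Big(-2\lambda\int_0^t\widehat\Phi\big(\exp(-v/d)\xi\big)\,dv\Big)\,d\xi,
\end{equation}
uniformly for bounded $t$. Note that
$G(\beta)=\int_0^\infty\exp(\beta t)H(t)\,dt$. In what follows, we set
$F_n:=(n+1)^\beta\mathcal E_n$.

Let $0<\beta<\beta'<\beta_*$. By \eqref{eq:necessary}, we have
$2\lambda\widehat\Phi\ge\beta'$ near the origin. Hence,
$2q_l(\omega)\ge\beta'/(\lambda+l)$ for $l\ge Ci\br{\delta_i\omega}^d$, and
\[
P_{i,n}(\omega)\le C(i/n)^{\beta'}\br{\delta_i\omega}^{d\beta'}.
\]
Using the integrability in \eqref{eq:necessary}, we conclude that
$iA_{i,n}\le C(i/n)^{\beta'}$. Similarly, \eqref{eq:moments} and the smoothness
of $f$ give $\sum_\omega\br{\omega}^{d\beta'}p_{i_0}(\omega)<\infty$, so the
first term in \eqref{eq:renewal} is $\Ocal(n^{-\beta'})$. By \eqref{eq:riemann}
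and dominated convergence, $\sum_i((n+1)/i)^\beta A_{i,n}\to G(\beta)<1$. Thus,
there is $q<1$ with $F_n\le C+q\max_{i<n}F_i$ for all large $n$, and $F_n$ is
bounded.

Finally, let $\beta>\beta_*$. Then $G(\beta)>1$, so
$\int_0^U\exp(\beta t)H(t)\,dt>1$ for some finite $U$. All terms in
\eqref{eq:renewal} are nonnegative. Keeping only those with $i\ge\exp(-U)n$ and
using \eqref{eq:riemann}, we obtain $F_n\ge\min_{i<n}F_i$ for all large $n$.
Hence, $F_n$ is bounded away from zero. The two bounds together prove
$\mathcal E_n=n^{-\beta_*+o(1)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the multiscale method for Mat\'ern kernels needs neither a
hierarchy of quasi-uniform point sets nor the solution of interpolation
problems. With one random site per level and a sufficiently large coupling
parameter, it is an explicit recursion that attains the optimal Sobolev rates on
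Lipschitz domains and closed submanifolds at almost linear cost. Its
coefficients provide an equivalent Sobolev norm. The periodic analysis shows
that a lower bound on $\eta$ is necessary for a high order, and that the order
for Mat\'ern kernels saturates there at $2\theta-d/2$.

The results have some limits. The probabilistic estimates hold for each fixed
target, and not simultaneously for all targets on one sample. The threshold
$\eta_0$ is not explicit outside the periodic case, and we have not studied the
size of the constants numerically. The limit condition in \eqref{eq:kernel}
excludes kernels with strongly oscillating Fourier transforms, such as the
Wendland functions of minimal degree. Whether Theorem~\ref{thm:main} holds for
these kernels remains open.

\begin{thebibliography}{99}
\bibitem{AIMW26} S.~Avesani, A.~Iske, M.~Multerer, and T.~Wenzel.
Greedy multiscale kernel algorithms. arXiv:2610.21615, 2026.

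\bibitem{AKMW24} S.~Avesani, R.~Kempf, M.~Multerer, and H.~Wendland.
Multiscale scattered data analysis in samplet coordinates.
arXiv:2409.14791, 2024.

\bibitem{BL76} J.~Bergh and J.~L\"ofstr\"om.
\emph{Interpolation Spaces. An Introduction}. Springer, 1976.

\bibitem{BBG20} R.~Berthier, F.~Bach, and P.~Gaillard.
Tight nonparametric convergence rates for stochastic gradient descent under the
noiseless linear model. In \emph{Advances in Neural Information Processing
Systems 33}, 2020.

\bibitem{FI96} M.~S. Floater and A.~Iske.
Multistep scattered data interpolation using compactly supported radial basis
functions. \emph{J. Comput. Appl. Math.}, 73:65--78, 1996.

\bibitem{FGN06} R.~Furrer, M.~G. Genton, and D.~Nychka.
Covariance tapering for interpolation of large spatial datasets.
\emph{J. Comput. Graph. Statist.}, 15:502--523, 2006.

\bibitem{GKW26} L.~Gollwitzer, R.~Kempf, and H.~Wendland.
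Nodal representations for kernel-based multilevel interpolation.
arXiv:2606.16643, 2026.

\bibitem{Hei09} S.~Heinrich.
Randomized approximation of Sobolev embeddings, II.
\emph{J. Complexity}, 25:455--472, 2009.

\bibitem{Kem26} R.~Kempf.
Convergence of residual-driven adaptive kernel-based multilevel approximation.
arXiv:2611.34530, 2026.

\bibitem{Kri19} D.~Krieg.
Optimal Monte Carlo methods for $L^2$-approximation.
\emph{Constr. Approx.}, 49:385--403, 2019.

\bibitem{KS24} D.~Krieg and M.~Sonnleitner.
Random points are optimal for the approximation of Sobolev functions.
\emph{IMA J. Numer. Anal.}, 44:1346--1371, 2024.

\bibitem{LSW10} Q.~T. Le~Gia, I.~H. Sloan, and H.~Wendland.
Multiscale analysis in Sobolev spaces on the sphere.
\emph{SIAM J. Numer. Anal.}, 48:2065--2090, 2010.

\bibitem{LR25} F.~Lot and C.~Rieger.
Efficiently parallelizable kernel-based multi-scale algorithm.
arXiv:2503.04914, 2025.

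\bibitem{PLPP21} C.~Paquette, K.~Lee, F.~Pedregosa, and E.~Paquette.
SGD in the large: Average-case analysis, asymptotics, and stepsize criticality.
In \emph{Conference on Learning Theory}, 2021.

\bibitem{Rev77} P.~R\'ev\'esz.
How to apply the method of stochastic approximation in the non-parametric
estimation of a regression function.
\emph{Math. Operationsforsch. Statist. Ser. Statist.}, 8:119--126, 1977.

\bibitem{SW00} R.~Schaback and H.~Wendland.
Adaptive greedy techniques for approximate solution of large RBF systems.
\emph{Numer. Algorithms}, 24:239--254, 2000.

\bibitem{Shn74} I.~Ya. Shneiberg.
Spectral properties of linear operators in interpolation families of Banach
spaces. \emph{Mat. Issled.}, 9:214--229, 1974.

\bibitem{Ste70} E.~M. Stein.
\emph{Singular Integrals and Differentiability Properties of Functions}.
Princeton University Press, 1970.

\bibitem{SV09} T.~Strohmer and R.~Vershynin.
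A randomized Kaczmarz algorithm with exponential convergence.
\emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.

\bibitem{Wen05} H.~Wendland.
\emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem{Wen10} H.~Wendland.
Multiscale analysis in Sobolev spaces on bounded domains.
\emph{Numer. Math.}, 116:493--517, 2010.

\bibitem{Wz26} T.~Wenzel.
Sharp inverse statements for kernel approximation: Superconvergence and
saturation. arXiv:2601.01808, 2026.

\bibitem{ZS22} T.~Zhang and N.~Simon.
A sieve stochastic gradient descent estimator for online nonparametric
regression in Sobolev ellipsoids. arXiv:2104.00846, 2021.
\end{thebibliography}
\end{document}
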